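# Weighted $\ell_r-\ell_1$ minimization with incoherent matrices: recovery on random supports and a logarithmic gain over $\ell_1$ minimization for small $r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted $\ell_r-\ell_1$ minimization for an arbitrary real $m\times n$ matrix with unit columns and coherence at most $\mu$. Let $s\le cn$, where $c$ is a small absolute constant. We first prove that if
$$s\mu^2\log(n/s)\le c,$$
then all signals on almost every support of size $s$ are recovered, for every admissible exponent and weight. Recovery is exact without noise and stable in $\ell_r$ with noise. We then show that non-convexity can remove the logarithm. If $r\le c/\log(n/s)$ and $\log^3(n/s)\le s$, the condition $s\mu^2\le c$ suffices for noiseless recovery, with high probability, of a signal with a random support and Gaussian entries. Consequently, on every unit-norm tight frame with coherence $O(m^{-1/2})$ and $2m\le n\le m^2$, the global minimizer for such $r$ recovers these signals up to sparsity of order $m$. We prove that $\ell_1$ minimization on the same frames stops at order $m/\log(n/m)$.

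**Key words.** Compressed sensing; Weighted $\ell_r-\ell_1$ minimization; Mutual coherence; Random supports; Non-convex sparse recovery

## 1 Introduction

Compressed sensing asks for a sparse vector $x\in\mathbb R^n$ to be reconstructed from
$$y=Ax+e,\qquad \|e\|_2\le\eta, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ is known. The standard decoder is
$$\min_z \|z\|_1\quad\text{subject to}\quad\|Az-y\|_2\le\eta. \tag{1.2}$$
Zhou and Yu [2] proposed the non-convex alternative
$$\min_z F(z):=\|z\|_r^r-\alpha\|z\|_1^r\quad\text{subject to}\quad\|Az-y\|_2\le\eta, \tag{1.3}$$
where $0<r\le1$, $0\le\alpha\le1$ and $\alpha r<1$. Their experiments favour (1.3) over convex methods. We ask whether such an advantage follows from a property that can be checked on a given matrix.

**Definition 1.1.** *Let $\mu>0$. A matrix with columns $a_1,\dots,a_n$ is $\mu$-incoherent if $\|a_j\|_2=1$ for all $j$ and $|\langle a_i,a_j\rangle|\le\mu$ for $i\ne j$. It is a tight frame if in addition $AA^\top=(n/m)I$.*

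Huang and Zhang [1], extending Cai and Zhang [3], gave a recovery condition for (1.3) in terms of restricted isometry and orthogonality constants. They deduced a coherence condition from it and asked for sharper results. The classical condition $\mu<1/(2s-1)$ gives exact recovery for large classes of concave penalties [4, 5]. But a coherence condition that covers every support cannot go beyond $s=O(1/\mu)$, which is $O(\sqrt m)$ when $n\ge2m$. This is the square-root bottleneck.

For (1.2), the bottleneck can be passed by drawing the support and the signs at random [6–9]. For example, Tropp [7] reaches $s\asymp\mu^{-2}/\log n$ under an additional bound on $\|A\|$. An $\ell_1$ null space property on most supports is studied in [10]. Chen et al. recently obtained linear sparsity for randomly subsampled bounded unitary matrices [11]. They also established the Gaussian phase transition of (1.2) for a class of deterministic matrices with $m$ proportional to $n$ [12].

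These results do not directly apply to (1.3). Dual certificates do not certify non-convex minima, and on a fixed support $\ell_r$ minimization can be worse than $\ell_1$ minimization [13]. For $\ell_0$, Tropp [7, 14] proved uniqueness results and uncertainty principles for generic coefficients. For Gaussian matrices, Chartrand and Staneva [15] showed that the logarithmic term in the number of measurements needed by $\ell_r$ minimization disappears as $r\to0$.

We prove that (1.3) reaches sparsity of order $\mu^{-2}/\log(n/s)$ on almost all supports, with arbitrary coefficients and no assumption on $\|A\|$. For small $r$ and random coefficients it reaches order $\mu^{-2}$. On tight frames with near-optimal coherence, this exceeds the range of (1.2) by a factor of order $\log(n/m)$. The main tool is a deterministic statement, Lemma 2.2: the large entries of every approximate null vector nearly lie in one of a small family of sets.

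Section 2 contains the lemmas. Section 3 states the results with their precise hypotheses, Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries

Throughout, $A$ is $\mu$-incoherent and
$$G=A^\top A-I,\qquad L=\log(n/s),\qquad \varepsilon=10^{-3}.$$
For $T\subset[n]=\{1,\dots,n\}$, the vector $h_T$ agrees with $h$ on $T$ and vanishes elsewhere. We write $A_T$ for the column submatrix, $V_T$ for its range, and $P_T$ for the orthogonal projection onto $V_T$. The moduli of the entries of $h$ are $h_1^*\ge\dots\ge h_n^*$, and
$$\sigma_\ell(h)=\sum_{i>\ell}h_i^*,\qquad \Phi_t(h)=\sum_j\min(|h_j|,t).$$
A *random support* $S$ is a uniformly distributed $s$-subset of $[n]$. For a fixed $T$ with $|T|\le\ell$, a union bound over subsets of $T$ gives
$$\mathbb P(|S\cap T|\ge\varepsilon\ell)\le2^\ell(s/n)^{\varepsilon\ell}. \tag{2.1}$$

We use three standard facts. In the first two, $\xi$ is a standard Gaussian vector.

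* **Šidák's inequality** [16]. For any vectors $b_i$ and numbers $t_i>0$, we have $\mathbb P(|\langle b_i,\xi\rangle|\le t_i\ \forall i)\ge\prod_i\mathbb P(|\langle b_i,\xi\rangle|\le t_i)$.
* **The shift inequality** [17, Sec. 3.3]. For a symmetric Borel set $\Omega$, we have $\mathbb P(\xi\in v+\Omega)\ge e^{-\|v\|_2^2/2}\,\mathbb P(\xi\in\Omega)$.
* **Maurey's lemma** (see [18]). For $v\in\mathbb R^n$ and an integer $q\ge1$, there is a $q$-sparse $\hat v$ with
$$\operatorname{supp}\hat v\subset\operatorname{supp}v,\qquad\|\hat v\|_1\le\|v\|_1,\qquad\|A(v-\hat v)\|_2\le\|v\|_1/\sqrt q. \tag{2.2}$$

The first lemma requires no lower bound on the singular values of $A_T$.

**Lemma 2.1.** *Let $|T|=\ell$. Then $P_T=P'+P''$ for orthogonal projections with $P'\preceq2A_TA_T^\top$ and $\operatorname{rank}P''\le4\ell^2\mu^2$. If $U\cap T=\emptyset$ and $|U|\le\ell$, then*
$$\sum_{j\in U}\|P_Ta_j\|_2^2\le8\ell^2\mu^2.$$

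*Proof.* Let $P'$ and $P''$ be the spectral projections of $A_TA_T^\top$ for $[1/2,\infty)$ and $(0,1/2)$. Each eigenvalue in the second interval gives an eigenvalue of the principal submatrix $G_{TT}$ below $-1/2$. Since $\|G_{TT}\|_F\le\ell\mu$, the rank $d$ of $P''$ is at most $4\ell^2\mu^2$.

For $j\in U$ we have $\|P'a_j\|_2^2\le2\|A_T^\top a_j\|_2^2\le2\ell\mu^2$. Also, $\operatorname{tr}(P''A_UA_U^\top)$ is at most the sum of the $d$ largest eigenvalues of $A_UA_U^\top$. That sum is at most $d+\sqrt d\,\|G_{UU}\|_F\le6\ell^2\mu^2$. ∎

The next lemma plays the role of a container theorem in the sense of [19]. Its first step is the Carl–Maurey entropy argument [18]. Its second step adapts the Gaussian packing proof of the dual Sudakov inequality [17].

**Lemma 2.2.** *Let $1\le\ell\le n$, $\Lambda=\log(en/\ell)$ and $0<\beta\le\varepsilon$. Consider the inequality*
$$\sum_{j\notin T'}(|h_j|-h_\ell^*)_+\le7\varepsilon\ell h_\ell^*+4\beta\sigma_\ell(h)+6\sqrt\ell\,\|Ah\|_2. \tag{2.3}$$

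*(i) If $\ell\mu\le\beta$, then (2.3) holds for every $h\in\mathbb R^n$ with $T'=\emptyset$.*

*(ii) If $\ell\mu^2\Lambda\le\beta^8$, there is a family $\mathcal C$ of sets of size at most $\ell$, with*
$$|\mathcal C|\le(400/\varepsilon)^\ell e^{\beta^2\ell\Lambda},$$
*such that every $h\in\mathbb R^n$ satisfies (2.3) for some $T'\in\mathcal C$.*

*Proof.* Let $\Sigma$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $\ell$ nonzero entries. To each $h$ associate a set $T$ carrying its $\ell$ largest moduli, and a vector $f\in\Sigma$ supported on $T$ with $f_jh_j=|h_j|$ there.

For (i), we have $\|Af\|_2^2\le\ell+\ell^2\mu\le2\ell$ and
$$\langle Af,Ah\rangle\ge(1-\ell\mu)\|h_T\|_1-\ell\mu\,\sigma_\ell(h).$$
Thus $\|h_T\|_1\le2\beta\sigma_\ell(h)+2\sqrt\ell\|Ah\|_2$, which implies (2.3).

For (ii), we may assume by (i) that $\ell\mu>\beta$. Then $\ell=(\ell\mu)^2/(\ell\mu^2)\ge\beta^{-6}$.

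*Step 1: a partition of $\Sigma$.* Put
$$q=\lceil\beta^4\ell\rceil\le2\beta^4\ell,\qquad\gamma=\mu\ell\sqrt{2\log(4n/q)/q}.$$
Since $\log(3en/q)\le\Lambda/\beta$, we have $\gamma^2\le2\beta^3$, and so $2\gamma\le\beta$.

For $f\in\Sigma$, let $b$ be the sum of $q$ independent uniform samples from $\{f_je_j:f_j\ne0\}$, where the $e_j$ are the coordinate vectors. Set $d=G(f-\ell b/q)$. Hoeffding's inequality gives $\mathbb P(|d_j|\ge i\gamma)\le2(q/4n)^{i^2}$ for $i\ge1$. Hence $\mathbb E\sum_j\lfloor|d_j|/\gamma\rfloor\le q$. So there are $b,b'\in\mathbb Z^n$, both of $\ell_1$ norm at most $q$, with
$$\|Gf-(\ell/q)Gb-\gamma b'\|_\infty\le\gamma.$$

Assign one such pair to each $f$, and partition $\Sigma$ accordingly. The number of classes is at most
$$\binom{2n+q}{q}^2\le(3en/q)^{2q}\le e^{\beta^2\ell\Lambda}.$$
Two vectors $f,f'$ in the same class satisfy
$$\|G(f-f')\|_\infty\le\beta,\qquad\|A(f-f')\|_2^2\le4\ell+2\ell\beta\le5\ell. \tag{2.4}$$

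*Step 2: a packing within each class.* For each $T$ of size $\ell$, fix an orthonormal basis $(o_i)$ of $V_T$. Let $\Omega_T$ be the set of $v\in\mathbb R^m$ with
$$|\langle a_j,P_Tv\rangle|\le\varepsilon\ \ (j\in T),\qquad|\langle a_j,P_Tv\rangle|\le\beta\ \ (j\notin T),\qquad|\langle o_i,v\rangle|\le1\ \ (\text{all }i).$$

By Lemma 2.1, at most $8\beta^4\ell$ indices $j\notin T$ have $\|P_Ta_j\|_2^2>\beta^4/\Lambda$. For each other $j\notin T$, a standard Gaussian vector violates the $j$th constraint with probability at most $e^{-\Lambda}=\ell/(en)$. A standard normal variable lies in $[-t,t]$ with probability at least $t/2$ when $t\le1$. Šidák's inequality therefore gives
$$\mathbb P(\xi\in\Omega_T)\ge(\varepsilon/2)^\ell\,2^{-\ell}\,(\beta/2)^{8\beta^4\ell}\Big(1-\frac{\ell}{en}\Big)^n\ge(\varepsilon/4)^\ell e^{-2\ell}.$$

Call $Af+\Omega_{\operatorname{supp}f}$ the *region* of $f$. Fix a member $f_0$ of a class. By (2.4) and the shift inequality, the region of each member has $N(Af_0,I)$-measure at least $(\varepsilon/4)^\ell e^{-4.5\ell}\ge(\varepsilon/400)^\ell$.

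In each class choose a maximal set of members with pairwise disjoint regions. It has at most $(400/\varepsilon)^\ell$ elements. Let $\mathcal C$ consist of the supports of all chosen vectors.

*Step 3: the inequality.* Let $T$ and $f$ be associated with $h$. By maximality, the region of $f$ meets that of a chosen $f'$ in the same class. Put $T'=\operatorname{supp}f'$, and write a common point as
$$\zeta=Af+v=Af'+v',\qquad v\in\Omega_T,\quad v'\in\Omega_{T'}.$$
Define
$$w=P_T\zeta-P_{T'}\zeta=A(f-f')+P_Tv-P_{T'}v',\qquad u=A^\top w.$$

The first expression for $w$ shows that $u_j=0$ on $T\cap T'$. Because this cancellation is exact, the entries of $h$ there may be arbitrarily large. The second expression and (2.4) give $\|w\|_2\le5\sqrt\ell$ and
$$|u_j-(f_j-f_j')|\le3\varepsilon\ \ (j\in T\triangle T'),\qquad|u_j|\le3\beta\ \ (j\notin T\cup T').$$

Let $D$ be the left side of (2.3), and let $p=|T\setminus T'|=|T'\setminus T|$. Then $\|h_{T\setminus T'}\|_1=D+ph_\ell^*$ and $\|h_{T'\setminus T}\|_1\le ph_\ell^*$. Consequently,
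$$5\sqrt\ell\|Ah\|_2\ge\langle u,h\rangle\ge(1-3\varepsilon)D-6\varepsilon\ell h_\ell^*-3\beta\sigma_\ell(h).$$
This proves (2.3). ∎

We now sum (2.3) over dyadic values of $\ell$.

**Lemma 2.3.** *There is an absolute constant $c_1>0$ with the following property. Let $s\le c_1n$, and let $\ell_0$ be a power of two with $s/L\le\ell_0\le n$ and $\ell_0\mu^2L\le c_1$. With probability at least $1-e^{-c_1L/\mu}$, a random support $S$ satisfies*
$$\Phi_t(h_S)\le\Phi_{\min(t,h_{\ell_0}^*)}(h_S)+\tfrac15\Phi_t(h)+21\sqrt{\ell_0}\,\|Ah\|_2 \tag{2.5}$$
*for all $h\in\mathbb R^n$ and $t>0$.*

*Proof.* Let $\ell$ range over the powers of two up to $\ell_0$. If $\ell\mu\le\varepsilon$, use Lemma 2.2(i) with $\beta_\ell=\ell\mu$.

Otherwise put $u=\ell_0/\ell$ and $\beta_\ell=\varepsilon u^{-1/16}$. We have $\Lambda\le2L+\log u\le16Lu^{1/8}$. For small $c_1$ this gives
$$\ell\mu^2\Lambda\le16c_1u^{-7/8}\le\beta_\ell^8,\qquad\beta_\ell^2\Lambda\le16\varepsilon^2L.$$
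So Lemma 2.2(ii) applies. By (2.1), the probability that $S$ meets some member of the resulting family in at least $\varepsilon\ell$ points is at most
$$(800/\varepsilon)^\ell e^{(16\varepsilon^2-\varepsilon)\ell L}\le e^{-\varepsilon\ell L/2},$$
because $L\ge\log(1/c_1)$ is large. The sum of these bounds over $\ell>\varepsilon/\mu$ is at most $e^{-c_1L/\mu}$. Assume that none of these events occurs.

Put $t_\ell=\min(t,h_\ell^*)$. Since $\Phi_t(h_S)=\Phi_{t_1}(h_S)$,
$$\Phi_t(h_S)-\Phi_{t_{\ell_0}}(h_S)=\sum_{\ell\ge2}\ \sum_{j\in S}\min\{(|h_j|-t_\ell)_+,\ t_{\ell/2}-t_\ell\}.$$
The inner sum vanishes unless $t_\ell=h_\ell^*<t$, and in that case $\sigma_\ell(h)\le\Phi_t(h)$. Split it between $S\cap T'$ and $S\setminus T'$, with $T'$ as in (2.3). It is then at most
$$\varepsilon\ell t_{\ell/2}+7\varepsilon\ell t_\ell+4\beta_\ell\Phi_t(h)+6\sqrt\ell\|Ah\|_2.$$
Finally, $\sum_\ell\ell t_\ell\le2\Phi_t(h)$, $\sum_\ell\beta_\ell\le26\varepsilon$ and $6\sum_\ell\sqrt\ell\le21\sqrt{\ell_0}$. The total coefficient of $\Phi_t(h)$ is at most $122\varepsilon<1/5$. ∎

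## 3 Main results

In the first theorem only the support is random. The coefficients and the noise may be chosen adversarially afterwards.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $A$ be $\mu$-incoherent, and suppose that*
$$s\le c_0n,\qquad s\mu^2\log(n/s)\le c_0. \tag{3.1}$$
*Then all but a fraction $(s/n)^{c_0/\mu}$ of the sets $S$ of size $s$ satisfy (i) and (ii).*

*(i) For all $h\in\mathbb R^n$ and $t>0$,*
$$\Phi_t(h_S)\le\tfrac14\Phi_t(h)+133\sqrt s\,\|Ah\|_2. \tag{3.2}$$

*(ii) For all $r,\alpha$ as in (1.3) and all $x,e$ as in (1.1), every feasible $\hat x$ with $F(\hat x)\le F(x)$ obeys*
$$\|\hat x-x\|_r^r\le\frac{8}{1-\alpha r}\Big(\|x_{S^c}\|_r^r+s^{1-r/2}(266\,\eta)^r\Big). \tag{3.3}$$
*In particular, if $\eta=0$, every $x$ supported on $S$ is the unique solution of (1.3).*

The second theorem removes the logarithm when $r$ is small and the coefficients have bounded densities.

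**Theorem 3.2.** *For each $B\ge1$ there is $c=c(B)>0$ with the following property. Let $A$ be $\mu$-incoherent, and suppose that*
$$\log^3(n/s)\le s\le cn,\qquad s\mu^2\le c. \tag{3.4}$$
*Let $x$ have a random support $S$. Given $S$, let its nonzero entries be independent with densities bounded by $1$. Then, with probability at least*
$$1-e^{-\sqrt s}-\mathbb P(\|x\|_1>Bs),$$
*the vector $x$ is the unique solution of (1.3) with $y=Ax$ and $\eta=0$, simultaneously for all $0<r\le c/\log(n/s)$ and all $0\le\alpha\le1$.*

The convex method does not have this property.

**Proposition 3.3.** *Let $A$ be a $K/\sqrt m$-incoherent tight frame with $2m\le n\le m^2$. Let $x$ have independent standard Gaussian entries on any fixed support of size $s\le m$. The probability that $x$ solves (1.2) with $y=Ax$ and $\eta=0$ is at most*
$$C_K\sqrt{\frac{m}{s\log(n/m)}},$$
*where $C_K$ depends only on $K$.*

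**Corollary 3.4.** *For each $K$ there are $c_K,C_K'>0$ such that the following holds for all large $m$ and every frame as in Proposition 3.3. Let $x$ have a random support of size $s=\lfloor c_Km\rfloor$ and independent standard Gaussian entries, and let $\eta=0$. Then:*

* *(1.3) recovers $x$ for all $0<r\le c_K/\log(n/m)$ and all $\alpha\in[0,1]$, with probability at least $1-2e^{-\sqrt s}$;*
* *(1.2) recovers $x$ with probability at most $C_K'/\sqrt{\log(n/m)}$.*

**Remark 3.5.** Such frames are explicit. When $m$ is a power of $4$, the space $\mathbb R^m$ contains $m/2+1$ mutually unbiased orthonormal bases [20]. A union of $R\ge2$ of them is a tight frame with $\mu=m^{-1/2}$. For the random signals above, (1.2) reaches sparsity of order $m/\log R$. Method (1.3) reaches order $m$, with an exponent $r$ that depends only on $R$.

**Remark 3.6.** The orders in both theorems cannot be improved in general. Theorem 3.1 includes $r=1$, so Proposition 3.3 shows that its logarithm is necessary. For Theorem 3.2, the frames of Remark 3.5 have $\mu^{-2}=m$, and no decoder recovers a continuously distributed signal with $s>m$.

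The exceptional supports are also necessary. For $m$ a power of $4$, the union of the standard and Walsh bases has a null vector with $2\sqrt m$ nonzero entries.

**Remark 3.7.** Inequality (3.2) applies to other penalties. Let $\varphi\not\equiv0$ be concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$. On any finite set, $\varphi$ agrees with a nonnegative combination of the functions $\min(\cdot,t)$. By (4.1) below, every $x$ supported on $S$ is therefore the unique minimizer of $\sum_j\varphi(|z_j|)$ subject to $Az=Ax$. This includes $\ell_0$. Thus the independence of the penalty proved by Gribonval and Nielsen [4] for $s<(1+1/\mu)/2$ persists, on almost all supports, throughout (3.1).

**Remark 3.8.** The constants have not been optimized. The error in (3.3) is measured in $\ell_r$, whereas [1] uses $\ell_2$. Theorem 3.2 concerns global minimizers and does not supply an efficient algorithm. The $\ell_1$ results in [8, 9] allow larger coherence under further assumptions, so they are not contained in Theorem 3.1.

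## 4 Proofs

### Proof of Theorem 3.1

Apply Lemma 2.3 with a power of two $\ell_0\in[20s,40s)$. The first term on the right of (2.5) is at most $s\min(t,h_{\ell_0}^*)\le\Phi_t(h)/20$. Since $21\sqrt{40}<133$, this proves (i).

For (ii), put $z=\hat x$, $h=z-x$ and
$$\nu=133\|Ah\|_2/\sqrt s,\qquad E=\|x_{S^c}\|_r^r+s\nu^r.$$
As $\|Ah\|_2\le2\eta$, it suffices to prove $\|h\|_r^r\le8E/(1-\alpha r)$.

By (3.2) and the trivial bound $\Phi_t(h_S)\le st$, we have $\Phi_t(h_S)\le\frac14\Phi_t(h)+s\min(t,\nu)$. Subadditivity of $\Phi_t$, used separately on $S$ and $S^c$, gives
$$\Phi_t(z)+E_t\ge\Phi_t(x)+\tfrac12\Phi_t(h),\qquad E_t:=2\Phi_t(x_{S^c})+2s\min(t,\nu). \tag{4.1}$$
If $r=1$, then $\|z\|_1\le\|x\|_1$, and letting $t\to\infty$ yields $\|h\|_1\le4E$.

Suppose $r<1$. The measure $d\omega=r(1-r)t^{r-2}dt$ on $(0,\infty)$ satisfies $\int\min(u,t)\,d\omega=u^r$. In particular, $\int E_t\,d\omega=2E$. Put $H=\|h\|_\infty$.

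First assume $H\ge\|h\|_1/4$. By (3.1) we have $\mu\le1/8$, so $\|Ah\|_2\ge H-\mu\|h\|_1\ge\|h\|_1/8$. Hence $\|h\|_1^r\le E$. Integrating (4.1) and using $F(z)\le F(x)$, we obtain the sufficient bound
$$\tfrac12\|h\|_r^r\le\|z\|_r^r-\|x\|_r^r+2E\le\|h\|_1^r+2E\le3E.$$

Now assume $H<\|h\|_1/4$. The function $\psi_t(u)=u-\alpha\min(u,t)$ is nondecreasing, $1$-Lipschitz and superadditive on $[0,\infty)$. Since $\min(\Phi_t(z),t)=\min(\|z\|_1,t)$, we have
$$F(z)=\int\psi_t(\Phi_t(z))\,d\omega.$$
Applying $\psi_t$ to (4.1) and integrating therefore gives $\int\psi_t(\frac12\Phi_t(h))\,d\omega\le2E$.

For $t\le H$ we have $\Phi_t(h)\ge t\|h\|_1/H\ge4t$, so the integrand is at least $\frac14\Phi_t(h)$. For $t>H$ it is at least $\frac14(1-\alpha)\Phi_t(h)$, and $\Phi_t(h)=\|h\|_1$. Thus
$$2E\ge\tfrac14\big(\|h\|_r^r-\alpha rH^{r-1}\|h\|_1\big)\ge\tfrac14(1-\alpha r)\|h\|_r^r.\qquad∎$$

### Proof of Theorem 3.2

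We take $c$ sufficiently small throughout. Then $L$ and $s\ge L^3$ are large. Put $k=\lfloor s/(2L)\rfloor$, so that $s\le4kL$. Steps 1–3 describe an event that does not depend on $r$ or $\alpha$. Steps 4–6 prove recovery on that event.

*Step 1: the columns indexed by $S$.* Generate $S$ by first choosing a uniform set $X$ of size $\lceil s/c_0\rceil$ and then a uniform $s$-subset of $X$. Theorem 3.1 applies to $A_X$, because $\log(|X|/s)$ is bounded by an absolute constant. Let $t\to\infty$ in (3.2). Except with probability $e^{-c_0/\mu}$, we obtain
$$\|g\|_1\le180\sqrt s\,\|Ag\|_2\qquad\text{whenever }\operatorname{supp}g\subset S. \tag{4.2}$$
For $j\notin S$ we have $|\langle a_j,Ag\rangle|\le\mu\|g\|_1$, so (4.2) implies
$$\|P_Sa_j\|_2\le180\mu\sqrt s\qquad(j\notin S). \tag{4.3}$$

*Step 2: vectors with few entries outside $S$.* We claim that, except with probability $e^{-c_1L/\mu}+e^{-s}$,
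$$\Phi_t(h_S)\le\tfrac14\Phi_t(h_{S^c})+L\sqrt s\,\|Ah\|_2\qquad\text{whenever }t>0\text{ and }\|h_{S^c}\|_0\le2k. \tag{4.4}$$

Put $D=\varepsilon^{-2}$. Choose powers of two $\ell_0\in[Ds/L,2Ds/L)$ and $\ell_*\in(2s,4s]$. Then $\ell_0\le s$, and Lemma 2.3 gives (2.5). It remains to bound the first term on its right side.

Fix a power of two $\ell\in(\ell_0,\ell_*]$. Generate $S$ as a uniform subset of a uniform set $X$ of size $\lceil se^{Ds/\ell}\rceil\le n$. For each $U\subset[n]$ of size $2k$, apply Lemma 2.2(ii) to $A_{X\cup U}$ with $\beta=\varepsilon$. This is allowed because $\ell\log(e|X\cup U|/\ell)\le2Ds$ and $s\mu^2\le c$.

There are at most $e^{2s}$ sets $U$. Condition on $X$ and apply (2.1) within $X$. The probability that $S$ meets some member of one of these families in at least $\varepsilon\ell$ points is at most
$$e^{2s}(800/\varepsilon)^{4s}e^{2\varepsilon^2Ds}e^{-\varepsilon Ds}\le e^{-2s}.$$
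The sum over $\ell$ is at most $e^{-s}$.

Outside these events, let $\|h_{S^c}\|_0\le2k$. At each such level $\ell$, inequality (2.3) holds with a set $T'$ that meets $\operatorname{supp}h$ in at most $\varepsilon\ell+2k\le\ell/4$ points. Writing $Q_\ell=\ell h_\ell^*+\sigma_\ell(h)$, we get
$$\tfrac{\ell}{4}(h_{\ell/2}^*-h_\ell^*)\le7\varepsilon Q_\ell+6\sqrt\ell\|Ah\|_2.$$
Since $Q_\ell=\Phi_{h_\ell^*}(h)$, it follows that
$$Q_{\ell/2}\le Q_\ell+\ell(h_{\ell/2}^*-h_\ell^*)\le2Q_\ell+48\sqrt s\|Ah\|_2.$$
Moreover $Q_{\ell_*}=0$, as $\|h\|_0<\ell_*$. Hence $Q_{\ell_0}\le(192L/D)\sqrt s\|Ah\|_2$. The first term on the right of (2.5) is at most $Q_{\ell_0}$. Rearranging (2.5) proves (4.4).

*Step 3: the coefficients.* Fix $S$ satisfying (4.2)–(4.4), and put $\tau_0=2^{-L/c}$. Except with probability $2^s(2\tau_0)^{k/20}\le e^{-s}$,
$$\#\{j\in S:|x_j|<\tau_0\}\le k/20. \tag{4.5}$$

Next we use the fact that $V_S$ nearly meets another sparse span in only a few directions. This is a quantitative form of the idea behind Tropp's sparsity gap [14].

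Let $T\subset S^c$ have size $q\in[k,10s]$. Let $Y_T\subset V_S$ be spanned by the eigenvectors of $P_SP_TP_S$ with eigenvalue greater than $1/2$, and let $E_T=\{g\in\mathbb R^S:A_Sg\in Y_T\}$. The matrix $A_S$ is injective by (4.2). So Lemma 2.1 and (4.3) give
$$\dim E_T\le2\operatorname{tr}(P_SP_T)\le4\cdot180^2qs\mu^2+8q^2\mu^2\le q/50. \tag{4.6}$$
For $v\in V_S$ we have $\operatorname{dist}(v,V_T)^2=\langle v,(I-P_SP_TP_S)v\rangle$, and therefore
$$\operatorname{dist}(v,Y_T)\le\sqrt2\operatorname{dist}(v,V_T). \tag{4.7}$$

Call $J\subset S$ a *basis* for $T$ if restriction to $J$ is an isomorphism from $E_T$ onto $\mathbb R^J$. For such $J$, let $g^{T,J}\in E_T$ be the vector that agrees with $-x$ on $J$. It depends on $x$ only through $x_J$.

For every real $a$, the density bound gives
$$\mathbb E\exp\Big(\tfrac12\log_+\frac1{|x_j+a|}\Big)\le1+\int_{-1}^1(|u|^{-1/2}-1)\,du=3.$$
Conditioning on $x_J$ and using Markov's inequality, we see that
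$$\sum_{j\in S\setminus J}\log_+\frac1{|x_j+g_j^{T,J}|}\le40qL \tag{4.8}$$
fails with probability at most $3^se^{-20qL}$. For each $q$ there are at most $e^{2qL}2^s$ pairs $(T,J)$, and $s\le4qL$. Hence (4.8) holds for all pairs, except with probability $\sum_{q\ge k}e^{-10qL}\le e^{-s}$.

Since $1/\mu\ge\sqrt{s/c}$, the exceptional probabilities in Steps 1–3 sum to at most $e^{-\sqrt s}$. Assume from now on that (4.2)–(4.8) hold and that $\|x\|_1\le Bs$.

*Step 4: a necessary inequality for a competitor.* Fix $r\le c/L$, and put $\tau=2^{-1/r}\le\tau_0$. Suppose that $z\ne x$, $Az=Ax$ and $F(z)\le F(x)$. Define
$$h=z-x,\qquad W=\|h_{S^c}\|_r^r,\qquad\Gamma=\|x\|_r^r-\|z_S\|_r^r.$$
Thus $W$ is the cost outside $S$ and $\Gamma$ is the saving on $S$. By (4.2), $W>0$. Since $F(z)\le F(x)$, we have $W-\Gamma\le\|h\|_1^r$.

Apply (2.2) to $v=h_{S^c}$ with $k$ terms. Then apply (4.4) to $h_S+\hat v$ and let $t\to\infty$. This gives $\|h\|_1\le M\|h_{S^c}\|_1$ with $M=3L^{3/2}$. Since $Ah=0$, we also have $\|h\|_\infty\le\mu\|h\|_1$, so $\|h_{S^c}\|_1\le(\mu\|h\|_1)^{1-r}W$. Therefore
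$$\|h\|_1^r\le(M\mu)^{1-r}M^rW\le W/10,$$
where we used $M\mu\le3\sqrt c$ and $M^r\le2$. It follows that
$$\Gamma\ge0.9\,W. \tag{4.9}$$
Hölder's inequality gives
$$\|x\|_r^r\le sB^r\le s+2rs\log B. \tag{4.10}$$
In particular, $W\le2s$.

We contradict (4.9) in two cases. Both use the concave functions $\varphi_a(u)=\min(u^r,a^{r-1}u)$ for $a>0$.

*Step 5: the case $W\le k/4$.* Put $t_0=(W/k)^{1/r}$ and $t_1=t_0/\tau$. Then $t_1^r=2W/k$ and $t_1\le\tau$.

Let $v$ consist of the entries of $h_{S^c}$ of modulus at most $t_0$. We have $\|v\|_1\le t_0^{1-r}W=kt_0$, and $h_{S^c}$ has at most $k$ larger entries. Take $\hat v$ from (2.2) with $k$ terms. For $t\ge t_0$ we have $\Phi_t(\hat v)\le\|v\|_1=\Phi_t(v)$. Applying (4.4) to $h-v+\hat v$ thus gives
$$\Phi_t(h_S)\le\tfrac14\Phi_t(h_{S^c})+L\sqrt{sk}\,t_0\qquad(t\ge t_0).$$

The function $\varphi_{t_1}$ is the integral of $\min(\cdot,t)$ against a positive measure on $[t_1,\infty)$ of total mass $t_1^{r-1}$. Integrating the last inequality against that measure yields
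$$\sum_{j\in S}\varphi_{t_1}(|h_j|)\le W/4+4L^{3/2}\tau W\le W/3.$$
If $|x_j|\ge t_1$, then
$$|x_j|^r-|z_j|^r\le\min(|h_j|^r,|x_j|^{r-1}|h_j|)\le\varphi_{t_1}(|h_j|).$$
By (4.5), the remaining indices contribute at most $(k/20)t_1^r=W/10$ to $\Gamma$. So $\Gamma\le W/3+W/10$, contradicting (4.9).

*Step 6: the case $W>k/4$.* Here $W\ge1$ and $s\le16LW$. Let $v$ consist of the entries of $h_{S^c}$ of modulus at most $\tau$. Then $\|v\|_1\le2\tau W$, and there are at most $2W$ larger entries.

Apply (2.2) with $\lceil W\rceil$ terms. Choose $T\subset S^c$ of size $q=\lceil4W\rceil$ that contains the larger entries and the support of $\hat v$. Then $k\le q\le5W\le10s$ and
$$\operatorname{dist}(Ah_S,V_T)\le2\tau\sqrt W.$$
By (4.7) and (4.2), some $g\in E_T$ satisfies
$$\|h_S-g\|_1\le510\,\tau\sqrt{sW}\le2040\,\tau\sqrt L\,W.$$
Put $\varphi=\varphi_{\sqrt\tau}$, which is $\tau^{-1/2}$-Lipschitz. Since $2040\sqrt{\tau L}\le1/10$,
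$$\|z_S\|_r^r\ge\sum_{j\in S}\varphi(|x_j+g_j|)-W/10. \tag{4.11}$$

Prescribing the signs of all the numbers $x_j+g_j$ divides $E_T$ into closed polyhedra that contain no lines. On each polyhedron the sum in (4.11) is concave in $g$ and bounded below, so its minimum is attained at a vertex. Every vertex equals $g^{T,J}$ for some basis $J$. We may therefore replace $g$ in (4.11) by such a vector.

For all $u>0$ we have $\varphi(u)\ge1-3r\log_+(1/u)$. For $u\ge\sqrt\tau$ this follows from $u^r\ge1+r\log u$, and for $u<\sqrt\tau$ the right side is negative. Hence (4.6) and (4.8) give
$$\|z_S\|_r^r\ge s-q/50-120rqL-W/10\ge s-W/5-600cW.$$
Together with (4.10), this shows that
$$\Gamma\le W/5+(600+32\log B)\,cW<0.9\,W.$$
This contradicts (4.9) and completes the proof. ∎

### Proof of Proposition 3.3

Put $R=n/m$ and $\lambda^2=\frac12\log R$. We may assume that $\lambda\ge1$ and $s\ge m/\log R$, since otherwise the bound is trivial for a suitable $C_K$. Constants $C$ below depend only on $K$.

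Let $S$ be the support of $x$, and let $b_j=A_S^\top a_j$. Tightness gives
$$\sum_j\|b_j\|_2^2=Rs,\qquad\sum_{i,j}\langle b_i,b_j\rangle^2=R^2\|A_S^\top A_S\|_F^2\le R^2s(1+K^2).$$
Put $J=\{j:\|b_j\|_2^2\ge s/(m\lambda^2)\}$. For $j\in J$ write $\langle a_j,Ax\rangle=\|b_j\|_2\,\xi_j$. The $\xi_j$ are jointly Gaussian standard normal variables, with correlations $\rho_{ij}=\langle b_i,b_j\rangle/(\|b_i\|_2\|b_j\|_2)$.

For a standard normal variable $\xi$, define
$$\psi(u)=\frac{\operatorname{sgn}(u)\,\mathbf 1_{\{|u|>\lambda\}}}{\mathbb E\big[|\xi|\mathbf 1_{\{|\xi|>\lambda\}}\big]},\qquad\chi(u)=\psi(u)-u.$$
Then $\mathbb E|\psi(\xi)|\le1/\lambda$ and $\mathbb E\chi(\xi)^2\le\mathbb E\psi(\xi)^2\le2R^{1/4}$. The function $\chi$ is orthogonal to constants and to linear functions. Its Hermite expansion therefore gives $|\mathbb E\chi(\xi_i)\chi(\xi_j)|\le2R^{1/4}\rho_{ij}^2$.

Set $z_j=R^{-1}\|b_j\|_2\psi(\xi_j)$ for $j\in J$, and $z_j=R^{-1}\langle a_j,Ax\rangle$ otherwise. By Cauchy–Schwarz and the definition of $J$, we have $\mathbb E\|z\|_1\le2\sqrt{ms}/\lambda$. The residual is
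$$v=Az-Ax=R^{-1}\sum_{j\in J}\|b_j\|_2\,\chi(\xi_j)a_j.$$
Separating diagonal and off-diagonal terms gives
$$\mathbb E\|v\|_2^2\le2R^{1/4}\big(s/R+K(1+K^2)\lambda^2\sqrt m\big)\le C\lambda^4R^{-1/4}s\le Cs/\lambda^2.$$
Here we used $\sqrt m\le2\lambda^2s/\sqrt R$ and $R^{1/4}=e^{\lambda^2/2}$.

The vector $z'=z-R^{-1}A^\top v$ satisfies $Az'=Ax$ and $\|z'\|_1\le\|z\|_1+\sqrt m\|v\|_2$. Thus $\mathbb E\|z'\|_1\le C\sqrt{ms}/\lambda$.

If $x$ solves (1.2), then $\|z'\|_1\ge s/2$ or $\|x\|_1<s/2$. By the inequalities of Markov and Chebyshev, these events have probabilities at most $C\sqrt{m/s}/\lambda$ and $5/s$. The second bound is absorbed by the first. ∎

### Proof of Corollary 3.4

Take $B=1$ in Theorem 3.2. Gaussian concentration gives $\mathbb P(\|x\|_1>s)\le e^{-s/50}\le e^{-\sqrt s}$ for large $s$. Since $L\le\log(n/m)+\log(2/c_K)$, a sufficiently small $c_K$ ensures both (3.4) and $c_K/\log(n/m)\le c/L$ for large $m$. This proves the first assertion. The second follows from Proposition 3.3 by conditioning on the support. ∎

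## 5 Conclusion

Coherence alone guarantees stable recovery by weighted $\ell_r-\ell_1$ minimization on almost all supports in the range (3.1). For small $r$ and random coefficients, it guarantees exact recovery in the range (3.4), which has no logarithmic loss. On the tight frames of Corollary 3.4, this separates the non-convex method from $\ell_1$ minimization by a factor that grows with the redundancy.

Two questions remain. One is whether the condition $s\mu^2(1+r\log(n/s))\le c$ suffices for intermediate values of $r$. The other is whether Theorem 3.2 holds for all coefficient vectors on a random support.
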